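\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{array}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Forward Certificate and the Exact Drori--Teboulle Constant-Stepsize Bound
under State-Dependent Noise and Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, for every horizon $N\ge1$, the exact worst-case expected objective gap of
constant-step stochastic gradient descent on $1$-smooth, $\mu$-strongly convex functions,
$0\le\mu<1$, when the gradient noise is unbiased with variance at most
\[
  2A(f(x)-f_\star)+B\|\nabla f(x)\|^2+\sigma^2 .
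\]
The value is given by an explicit scalar recursion. If $A\le(1-\mu)(1+B)$, every positive
step is covered, and we obtain the minimax value over all real constant steps. For larger
$A$, every step with $\alpha A\le1-\mu$ is covered. The Drori--Teboulle minimax theorem is
the case $\mu=A=B=\sigma=0$. The upper bound comes from a certificate with the low-rank
pattern of Grimmer, Shu, and Wang, but with no backward multipliers, which is tight for all
remaining horizons at once. The lower bound is a sum of one-dimensional quadratic and
Huber functions. Consequences include the exact noise floor under strong convexity and the
sharp exponent $2(1-\alpha A)/(2-\alpha A)$ when $\mu=\sigma=0$.
\end{abstract}

\section{Introduction}

Fix $0\le\mu<1$ and $A,B,\sigma\ge0$. Let $f$ be a $1$-smooth, $\mu$-strongly convex
function on a Euclidean space, with a minimizer $x_\star$ and minimum $f_\star$. We study
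the iteration
\[
  x_{i+1}=x_i-\alpha\bigl(\nabla f(x_i)+e_i\bigr),\qquad i=0,\ldots,N-1 .
\]
With $\E_i$ denoting expectation given the past, the noise satisfies
\begin{equation}
  \E_i e_i=0,\qquad
  \E_i\|e_i\|^2\le 2A\bigl(f(x_i)-f_\star\bigr)+B\|\nabla f(x_i)\|^2+\sigma^2 .
  \label{eq:noise}
\end{equation}
This is the variance form of the ``ABC'' condition of Khaled and Richt\'arik \cite{kr}. It
includes bounded variance, strong growth \cite{slr}, and the affine variance model of
\cite{bcn}. Let $\W_N(\alpha)$ be the supremum of $\E f(x_N)-f_\star$ over all dimensions,
all such functions and noise processes, and all $x_0$ with $\|x_0-x_\star\|\le1$.

For $\mu=A=B=\sigma=0$, Drori and Teboulle \cite{dt} conjectured that
\begin{equation}
  \inf_{\alpha\in\mathbb R}\W_N(\alpha)=\W_N(1+\rho_N)=\frac{\rho_N^{2N}}2,
  \qquad \rho_N^{2N}(2N\rho_N+2N+1)=1,\quad 0<\rho_N<1 .
  \label{eq:dt}
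\end{equation}
Grimmer, Shu, and Wang (GSW) \cite{gsw} predicted a low-rank certificate for this value.
Zhang \cite{zhang} proved that it exists for $N\ge3$ and deduced \eqref{eq:dt}. We extend
this minimax theorem to the model \eqref{eq:noise} without giving up exactness.

Put
\[
  \rho=\alpha-1,\qquad a=1-\mu\alpha,\qquad R=\rho^2+\alpha^2(A+B),\qquad
  \bar\alpha=\frac2{(1+\mu)(1+B)+A}.
\]
Call $\alpha>0$ \emph{admissible} if $\alpha A\le1-\mu$ or $\alpha(1+B)\ge1$. Every
positive step is admissible when $A\le(1-\mu)(1+B)$, in particular when $A=0$. For
admissible $\alpha\ge\bar\alpha$ set $p_n=R^n$. For admissible $\alpha<\bar\alpha$ start
from $(p_0,\Omega_0,\tau_0)=(1,1,0)$ and set
\begin{equation}
\begin{aligned}
  \Omega_{n+1}&=\Omega_n+\alpha^2Ap_n,\\
  \tau_{n+1}&=a^2\tau_n+\alpha(1+a)\Omega_n-\alpha^2Bp_n,\\
  p_{n+1}&=\max\{Rp_n,\ \eta(\Omega_{n+1},\tau_{n+1})\},
  \qquad \eta(\Omega,\tau)=\frac{\Omega(\Omega-\mu\tau)}{\Omega+(1-\mu)\tau}.
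\end{aligned}
\label{eq:rec}
\end{equation}

\begin{theorem}[Exact constant-step value]
\label{thm:main}
For every $N\ge1$ and every admissible $\alpha$,
\begin{equation}
  \W_N(\alpha)=\frac{p_N}2+\frac{\alpha^2\sigma^2}2\sum_{n=0}^{N-1}p_n .
  \label{eq:value}
\end{equation}
The supremum is attained in dimension $N+1$.
\end{theorem}

For $A=B=0$ and $\alpha<\bar\alpha$, the recursion has the closed form
\begin{equation}
  p_n=\max\left\{(1-\alpha)^{2n},\ \frac{\mu}{(1-\mu\alpha)^{-2n}-1+\mu}\right\},
  \label{eq:closed}
\end{equation}
where the second entry means $1/(1+2n\alpha)$ if $\mu=0$.
Theorem~\ref{thm:minimax} gives the minimax statement, and Corollary~\ref{cor:asymptotics}
gives sharp asymptotics.

Without noise, the strongest earlier result is due to Kim \cite{kim}. He proved the exact
rate for every $\alpha\in(0,2)$ and every $\mu$, settling conjectures of \cite{dt} and of
Taylor, Hendrickx, and Glineur \cite{thg}. Rotaru, Glineur, and Patrinos \cite{rgp} treated
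the gradient norm. With noise, the closest work is that of Grimmer and Shen \cite{gs}, who
found the exact value for convex objectives, bounded variance, and schedules with steps at
most $3/2$. Condat and Richt\'arik \cite{cr} extended it to proximal methods, again for
convex objectives and bounded variance. For the problem studied here, the exact results
compare as follows.
\[
\begin{array}{c|c|c|c}
\text{result}&\text{curvature}&\text{noise}&\text{steps}\\ \hline
\text{Zhang}&\mu=0&\text{none}&\alpha=1+\rho_N\\
\text{Kim}&0\le\mu<1&\text{none}&0<\alpha<2\\
\text{Grimmer--Shen}&\mu=0&\sigma&\text{schedules in }[0,3/2]\\
\text{Theorem~\ref{thm:main}}&0\le\mu<1&A,B,\sigma&\text{all admissible }\alpha
\end{array}
\]
We know of no earlier exact value with state-dependent variance, or with noise and
$\mu>0$. Last-iterate upper bounds whose exponent depends on the step appear in
\cite{assk,gckp}. They concern averages of smooth convex losses, a narrower class of
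oracles for which we claim no lower bound.

\paragraph{Relation to the GSW certificate and to earlier techniques.}
We compare each iterate with a moving convex combination of the minimizer and earlier
points. This device is due to Zamani and Glineur \cite{zg} and was applied to stochastic
methods by Liu and Zhou \cite{lz}. The Moreau-envelope potential of \cite{cr} is closely
related. Written out in interpolation inequalities, it gives the GSW product pattern. Our
certificate is not the one constructed in \cite{zhang}: the multipliers $\lambda_{i+1,i}$
are absent, and the slack is a sum of several squares. In exchange, its coefficients come
from \eqref{eq:rec} by rational operations and depend only on the number of remaining
steps. This is what allows each noise vector to be charged at the exact rate of its own
horizon. The examples of \cite{gs} also live in dimension $N+1$, and we claim no novelty
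for giving each noise vector its own coordinate.

\paragraph{What has to be proved.}
For $\alpha<\bar\alpha$ the argument runs as follows:
\[
\begin{array}{c}
\text{the maximum in \eqref{eq:rec} switches at most once, from quadratic to Huber}\\
\Downarrow\\
\text{all certificate coefficients have the required signs}\\
\Downarrow\\
\text{upper bound, and a one-dimensional example for every remaining horizon}\\
\Downarrow\\
\text{exact value and minimax value.}
\end{array}
\]
Section~\ref{sec:system} reduces the upper bound to two scalar inequalities, and
Section~\ref{sec:positivity} proves them. Section~\ref{sec:value} handles
$\alpha\ge\bar\alpha$ and the lower bound. The only outside result used in the proofs is
the interpolation inequality \eqref{eq:interp}.

\section{The certificate system}
\label{sec:system}

We abbreviate
\[
  m=\frac\mu{1-\mu},\qquad d=(1-\mu)\alpha,\qquad s=\rho+\alpha B,\qquad
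  r=\rho^2+\alpha^2B .
\]
Then $d=a+\rho$, $md=1-a$, $r+\rho=\alpha s$, and $R=r+\alpha^2A$. Also
\begin{equation}
  \alpha<\bar\alpha\iff(1+\mu)s+\alpha A<1-\mu .
  \label{eq:threshold}
\end{equation}
In this section and the next, $\alpha$ is admissible and $\alpha<\bar\alpha$.

\begin{lemma}[Location of the parameters]
\label{lem:location}
We have $\alpha A\le1-\mu$, $s<a$, and $0\le r\le R<a\le1$.
\end{lemma}

\begin{proof}
Both $\alpha A\le1-\mu$ and $s+\alpha A<1-\mu$ hold, by \eqref{eq:threshold} if $s\ge0$
and by admissibility if $s<0$. Hence $a-R=\alpha(1-\mu-s-\alpha A)>0$. Since $s\ge\rho$,
\eqref{eq:threshold} also gives $s<1-\mu-\mu s\le1-\mu-\mu\rho=a$.
\end{proof}

To a triple $S=(p,\Omega,\tau)$ attach
\[
  \omega=\Omega-p,\qquad v=\Omega-\mu\tau,\qquad w=v-p,\qquad \eta=\eta(\Omega,\tau).
\]
Call $S$ a \emph{state} if $p\ge0$, $w\ge0$, $v>0$, and either $\tau>\omega>0$ or
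$\tau=\omega=0$. In the first case put $H=\tau/\omega-1$ and $K=\omega/H$. In the second
put $H=0$ and $K=p+m\Omega$. In both cases put
\[
  \Delta=p+m\Omega-K,\quad J=aH+d,\quad t=\frac{aH}J,\quad
  \gamma=p-(1-\mu)t\Delta,\quad \beta=aw+dp .
\]
Primes refer to a triple $S'=(p',\Omega',\tau')$ in which $\Omega'$ and $\tau'$ are
computed from $S$ by \eqref{eq:rec}, and $p'=Rp+\lambda$. The choice $\lambda=0$ gives the
\emph{trial successor}. The choice $p'=\max\{Rp,\eta'\}$ gives the \emph{successor}.

\begin{lemma}[State identities]
\label{lem:identities}
Every state satisfies
\begin{gather}
  w=(1-\mu)\omega(1-mH),\qquad J-H=d(1-mH),\qquad 1-mJ=a(1-mH),\label{eq:I1}\\
  (1-\mu)H\Delta=pH-w,\qquad \omega(pH-w)=(v+\tau)(p-\eta),\label{eq:I2}\\
  \gamma J=\beta,\qquad \bigl(K+(1-t)^2\Delta\bigr)J=\omega+\alpha\gamma .\label{eq:I3}
\end{gather}
For every $\lambda$,
\begin{equation}
  \omega'=\omega+(1-r)p-\lambda,\quad w'=a^2w+d(a-s)p-\lambda,\quad
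  \tau'-\omega'=(\omega+\alpha\gamma)J+\lambda .
  \label{eq:I4}
\end{equation}
The trial successor and the successor are states, and for each of them
\begin{equation}
  c:=\gamma'H'+\rho\beta+\lambda=\frac da(p'-\gamma')+d(av-\alpha Bp).
  \label{eq:I5}
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:states}. We record three consequences. First,
\eqref{eq:I1} gives $mH\le1$ and $J\ge H$. Second, $H'$ is at least as large for the
successor as for the trial successor, because $\tau'$ is the same and $\omega'$ is no
larger. Third, by \eqref{eq:I2}, $\Delta$ has the sign of $p-\eta$.

We call $S$ a \emph{Huber state} if $p=\eta$. Then $\omega=\Omega\tau/(v+\tau)$, and so
\begin{equation}
  \Delta=0,\qquad \gamma=p,\qquad \Omega H=(1-\mu)\tau,\qquad
  v=\Omega(1-mH)=p(1+H).
  \label{eq:huber-state}
\end{equation}
The recursion \eqref{eq:rec} starts at the Huber state $S_0=(1,1,0)$ and takes successors.
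It is therefore well defined, and its states $S_n$ have $\Delta_n\ge0$ and
$\gamma_n\le p_n$. We write $\lambda_n\ge0$ and $c_n$ for the values of $\lambda$ and $c$
in the step from $S_n$ to $S_{n+1}$. The two remaining sign conditions are
\begin{equation}
  H_{n+1}\ge J_n,\qquad c_n\ge0 .
  \label{eq:signs}
\end{equation}

\subsection{A small horizon illustration}

Take $\mu=A=0$, $B=1/2$, and $\alpha=1$, so that $R=1/2$. The first states are
\[
\begin{array}{c|cccccc}
n&\tau_n&\eta_n&p_n&H_n&J_n&c_n\\ \hline
0&0&1&1&0&1&2/3\\
1&3/2&2/5&1/2&2&3&10/13\\
2&13/4&4/17&1/4&10/3&13/3&7/8\\
3&41/8&8/49&8/49&41/8&&
\end{array}
\]
The quadratic entry of the maximum is selected for $n=1,2$, and the Huber entry for $n=3$.
Conditions \eqref{eq:signs} hold, and $\W_3(1)=4/49+7\sigma^2/8$.

\subsection{From the certificate to the rate}

Translate so that $x_\star=0$ and $f_\star=0$. For a point $x$ write, as in \cite{kim},
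\[
  g=\nabla f(x),\qquad y=x-g,\qquad \psi=f(x)-\tfrac12\|g\|^2 .
\]
The interpolation inequality \cite[Theorem~4]{thg} states that, for any $x$ and $\tilde x$,
\[
  f(\tilde x)\ge f(x)+\ip g{\tilde x-x}+\tfrac12\|\tilde g-g\|^2+\tfrac m2\|\tilde y-y\|^2 .
\]
Equivalently,
\begin{equation}
  \tilde\psi\ge\psi+\ip g{\tilde y-y}+\tfrac m2\|\tilde y-y\|^2 .
  \label{eq:interp}
\end{equation}
For a vector $z$ and a number $\zeta$, define the coordinates of $(z,\zeta)$ at $x$ by
\[
  Y=y-z,\qquad b=\zeta-\psi-\tfrac m2\|Y\|^2 .
\]
Call $(z,\zeta)$ a \emph{comparator} if $I:=b+\ip gY\ge0$ at every $x$. By
\eqref{eq:interp}, every pair $(\tilde y,\tilde\psi)$ is a comparator, including $(0,0)$.

The coordinates $(Y,b)$ are affine in the variables $(z,\zeta-\frac m2\|z\|^2)$, so
comparators form a convex set in those variables. The comparator $(y,\psi)$ has coordinates
$(0,0)$ at $x$. Hence multiplying the coordinates of a comparator at $x$ by any
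$\theta\in[0,1]$ produces another comparator.

\begin{proposition}[The sign conditions imply the rate]
\label{prop:rate}
If \eqref{eq:signs} holds for $0\le n<N$, then
\[
  2\,\E f(x_N)\le p_N\|x_0\|^2+\alpha^2\sigma^2\sum_{n=0}^{N-1}p_n .
\]
\end{proposition}

\begin{proof}
For a point and a comparator, define
\[
  \Phi_n=2\Omega_n\psi+p_n\|g\|^2+2\omega_nb+K_n\|Y\|^2+2\gamma_nI .
\]
At the two ends we have $\Phi_0\ge2\psi+\|g\|^2=2f(x)$ and, for the comparator $(0,0)$,
\begin{equation}
  p_N\|x\|^2-\Phi_N=\Delta_N\|y\|^2+2(p_N-\gamma_N)I\ge0 .
  \label{eq:start}
\end{equation}

Now consider one step $x^+=x-\alpha g+\xi$, where $x=x_i$, $\xi=-\alpha e_i$, and
$n=N-1-i$. Drop the index $n$ and use primes for $n+1$. Suppose that $\Phi_{n+1}$ is
evaluated at $x$ with a comparator determined by the past, and write its coordinates as
$H'(U,u)$. Multiply them by $J/H'\le1$. The new comparator has coordinates $(Y,b)=J(U,u)$
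at $x$. Evaluate $\Phi_n^+$ and $Y^+$ at $x^+$ with this new comparator, and put
\[
\begin{aligned}
  P&=2\Omega\psi+\rho^2p\|g\|^2+(\omega+\alpha\gamma)J\bigl(2u+\|U\|^2\bigr)
     -2\rho\beta\bigl(u+\ip gU\bigr),\\
  Q&=\psi-\psi^+-\ip{g^+}{y-y^+}-\tfrac m2\|y-y^+\|^2 .
\end{aligned}
\]
Appendix~\ref{app:matching} verifies the identity
\begin{equation}
  P+p\|\xi\|^2-2\ip\xi{\rho pg-\gamma Y}-\Phi_n^+
  =2(p-\gamma)Q+\Delta\|Y^+-tY\|^2 .
  \label{eq:dual}
\end{equation}
Its right side is nonnegative, since $Q\ge0$ by \eqref{eq:interp}. The term linear in
$\xi$ has conditional mean zero. Using \eqref{eq:noise} and $2f(x)=2\psi+\|g\|^2$, we get
\[
  \E_i\Phi_n^+-\alpha^2\sigma^2p\le
  2\Omega'\psi+Rp\|g\|^2+(\omega+\alpha\gamma)J\bigl(2u+\|U\|^2\bigr)
  -2\rho\beta\bigl(u+\ip gU\bigr).
\]
On the other hand,
\[
  \Phi_{n+1}=2\Omega'\psi+p'\|g\|^2+\omega'H'\bigl(2u+\|U\|^2\bigr)
  +2\gamma'H'\bigl(u+\ip gU\bigr).
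\]
Here $p'=Rp+\lambda$, and $\omega'H'=(\omega+\alpha\gamma)J+\lambda$ by \eqref{eq:I4}.
Subtracting,
\[
  \Phi_{n+1}+\alpha^2\sigma^2p_n-\E_i\Phi_n^+
  \ge\lambda_n\|g-U\|^2+2c_n\bigl(u+\ip gU\bigr)\ge0 .
\]
All terms are integrable, because \eqref{eq:noise} gives $\E\|x_i\|^2<\infty$ by induction.
Start from the comparator $(0,0)$, take expectations, sum over $i$, and apply
\eqref{eq:start}.
\end{proof}

\section{Positivity of the coefficients}
\label{sec:positivity}

\subsection{Steps from a Huber state}

\begin{lemma}[Huber step]
\label{lem:huber-step}
Let $S$ be a Huber state, and put $\pi=p/\Omega\in(0,1]$.
\begin{enumerate}
\item[(a)] Whether the successor is a Huber state depends only on $\pi$. If it is one for
some $\pi$, then it is one for all smaller $\pi$. If $s\le0$, it always is.
\item[(b)] The successor satisfies $H'\ge J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\vartheta=(1-r\pi)/(1+\rho\pi)>0$. By \eqref{eq:I3} and \eqref{eq:I4}, the trial
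successor has $\omega'=\Omega-rp$ and $\omega'H'=(\Omega+\rho p)J=KJ^2$. Thus it has
$H'=J/\vartheta$ and $K'=\vartheta^2K$, where $K=p+m\Omega$. The successor is a Huber state
exactly when the trial successor has $\Delta'\le0$, that is, when
\begin{equation}
  (1-\vartheta^2)\Bigl(1+\frac m\pi\Bigr)\le1-R-m\alpha^2A .
  \label{eq:test}
\end{equation}

Suppose $s>0$. Then $r+\rho>0$, so $R>0$, $\vartheta<1$, and $\vartheta$ is decreasing in
$\pi$. Part (b) follows from $\vartheta<1$. Since $(1-\vartheta)/\pi=r+\rho\vartheta$, the
left side of \eqref{eq:test} equals
\[
  (1+\vartheta)\bigl(1+mr-(1-m\rho)\vartheta\bigr).
\]
This is a concave quadratic in $\vartheta$, because $1-m\rho=a/(1-\mu)>0$. At $\vartheta=0$
it exceeds the right side of \eqref{eq:test}. The solutions $\vartheta\ge0$ therefore form
a half-line $[\vartheta_0,\infty)$, which proves (a).

Suppose $s\le0$. Then $\vartheta\ge1$, so the left side of \eqref{eq:test} is nonpositive.
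The right side is $1-r-\alpha^2A/(1-\mu)\ge1-r-\alpha=-\alpha s\ge0$. Hence the successor
is a Huber state. By \eqref{eq:huber-state}, \eqref{eq:I1}, and $\alpha^2A\le d$,
\[
\begin{aligned}
  \Omega'(H'-J)&=(1-\mu)\tau'-\Omega'J
   =\Omega(aJ+d-J)-p(d\alpha B+\alpha^2AJ)\\
  &=p\bigl(ad(1+H)-d\alpha B-\alpha^2AJ\bigr)
   \ge dp(a-d-\alpha B)=-dps\ge0 .
\end{aligned}
\]
\end{proof}

\subsection{The quadratic phase}

Let $\hat S_0=S_0$, and let $\hat S_{j+1}$ be the trial successor of $\hat S_j$. Hats refer
to this sequence, in which $\hat p_j=R^j$.

\begin{lemma}[Signs along the quadratic sequence]
\label{lem:quadratic-phase}
Suppose $s>0$. Then $\hat H_{j+1}\ge\hat J_j$ and $\hat c_j\ge0$ for all $j\ge0$.
\end{lemma}

\begin{proof}
We have $\hat H_1=d/(1-s)\ge d=\hat J_0$. By \eqref{eq:I4}, the sequences $\hat w_j$ and
$a^j\hat\omega_j$ vanish at $j=0$, are positive afterwards, and satisfy
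\begin{equation}
  z_{j+1}=Tz_j-a^2Rz_{j-1}
  \label{eq:second-order}
\end{equation}
with $T=a^2+R$ and $T=a+aR$, respectively. The second value of $T$ exceeds the first by
$(1-a)(a-R)\ge0$. The ratio $q=z_{j+1}/z_j$ starts at $T$ when $j=1$ and evolves by
$q\mapsto T-a^2R/q$, which is increasing in $T$ and in $q>0$. Hence
\[
  \frac{\hat w_{j+1}}{\hat w_j}\le a\,\frac{\hat\omega_{j+1}}{\hat\omega_j}\qquad(j\ge1).
\]
By \eqref{eq:I1} this says $1-m\hat H_{j+1}\le1-m\hat J_j$, which is the first claim when
$\mu>0$. This argument uses only $0<R<a$ and $0<s<a$. These conditions persist when $\mu$
is raised slightly from $0$, and $\hat H_j$ is continuous in $\mu$. So the claim also
holds for $\mu=0$.

Put $k=-\rho$, $q_j=\hat\beta_{j+1}/\hat\beta_j$, and, for $j\ge1$,
$\ell_j=\hat J_j/\hat H_j\ge1$. By \eqref{eq:I3}, the inequality $\hat c_j\ge0$ is
equivalent to $q_j\ge k\ell_{j+1}$. This is clear if $k\le0$, so let $k>0$. Then
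$k=a-d<a$ and $R\ge r=k+\alpha s>k$. We prove by induction that
\[
  q_j\ge a^2,\qquad q_j\ge k\ell_{j+1}.
\]
At the start, $q_0=a(a-s)+R$ and $\ell_1=a+1-s$. Thus
\[
  q_0-a^2\ge k+\alpha s-s=k(1-s)\ge0,\qquad
  q_0-k\ell_1=(a-k)(a-s)+R-k\ge0 .
\]
The sequence $\hat\beta_j=a\hat w_j+dR^j$ satisfies \eqref{eq:second-order} with
$T=a^2+R$. The induction hypothesis therefore gives
\[
  q_{j+1}=a^2+R\Bigl(1-\frac{a^2}{q_j}\Bigr)\ge a^2+k\Bigl(1-\frac{a^2}{q_j}\Bigr)\ge a^2 .
\]
By the first claim and the induction hypothesis,
\[
  \ell_{j+2}\le a+\frac d{\hat J_{j+1}}=a+1-\frac a{\ell_{j+1}}\le a+1-\frac{ak}{q_j}.
\]
Combining the two displays, $q_{j+1}-k\ell_{j+2}\ge a(a-k)(1-k/q_j)$. This is nonnegative
because $q_j\ge k\ell_{j+1}\ge k$.
\end{proof}

\subsection{Joining the two phases}

Let $n_\star$ be the least $n\ge1$ for which $S_n$ is a Huber state, with
$n_\star=\infty$ if there is none.

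\begin{theorem}[Coefficient positivity]
\label{thm:positivity}
We have $p_n=R^n$ for $n<n_\star$, and $S_n$ is a Huber state for every $n\ge n_\star$.
Conditions \eqref{eq:signs} hold for all $n\ge0$.
\end{theorem}

\begin{proof}
If $s\le0$, Lemma~\ref{lem:huber-step} shows that every $S_n$ is a Huber state and that
$H_{n+1}\ge J_n$. Moreover $\alpha B\le-\rho<a$ and $v_n\ge p_n$, so $c_n\ge0$ by
\eqref{eq:I5}.

Let $s>0$. For $n<n_\star$ we have $S_n=\hat S_n$, and Lemma~\ref{lem:quadratic-phase}
gives $H_{n+1}\ge\hat H_{n+1}\ge J_n$.

We continue by induction on $n\ge n_\star$, assuming that $S_n$ is a Huber state and that
$H_n\ge J_{n-1}$. The function $\eta(\Omega,\cdot)$ is decreasing on $[0,\infty)$, with
$\eta(\Omega,0)=\Omega$. So $S_{n-1}$ can be turned into a Huber state by lowering
$\tau_{n-1}$, with $p_{n-1}$ and $\Omega_{n-1}$ fixed. This can only raise the next value
of $\eta$. Hence the modified state also has a Huber successor, and \eqref{eq:test} holds
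at $\pi=p_{n-1}/\Omega_{n-1}$. Since $H_n\ge H_{n-1}$ and $\Delta_{n-1}\ge0$,
\[
  \frac{p_n}{\Omega_n}=\frac{1-mH_n}{1+H_n}\le\frac{1-mH_{n-1}}{1+H_{n-1}}
  \le\frac{p_{n-1}}{\Omega_{n-1}} .
\]
By Lemma~\ref{lem:huber-step}, $S_{n+1}$ is a Huber state and $H_{n+1}\ge J_n$.

It remains to treat $c_n$. If $n+1<n_\star$, then $c_n=\hat c_n\ge0$. Suppose $n_\star$ is
finite and put $j=n_\star-1$. The trial successor $\hat S_{j+1}$ has
$\hat\Delta_{j+1}\le0$, and so $\hat p_{j+1}\le\hat\gamma_{j+1}$. Applying \eqref{eq:I5}
to $\hat c_j\ge0$ gives $av_j\ge\alpha Bp_j$. For $n>j$, by \eqref{eq:huber-state} and
\eqref{eq:I2},
\[
  \frac{v_n}{p_n}=1+H_n\ge1+H_j\ge\frac{v_j}{p_j}.
\]
Thus $av_n\ge\alpha Bp_n$ for all $n\ge j$, and \eqref{eq:I5} gives $c_n\ge0$.
\end{proof}

In particular $p_n=\max\{R^n,\eta_n\}$. If $A=B=0$, then $\Omega_n=1$ and
$\tau_n=\alpha\sum_{i<2n}a^i$, which yields \eqref{eq:closed}.

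\section{Certificate upper bound and minimax value}
\label{sec:value}

\begin{corollary}[Upper bound]
\label{cor:upper}
For every admissible $\alpha$, $\W_N(\alpha)$ is at most the right side of
\eqref{eq:value}.
\end{corollary}

\begin{proof}
For $\alpha<\bar\alpha$, combine Proposition~\ref{prop:rate} with
Theorem~\ref{thm:positivity}. Let $\alpha\ge\bar\alpha$. Admissibility and
\eqref{eq:threshold} give $s\ge0$. Inequality \eqref{eq:interp}, used in both directions
between $x$ and $x_\star$, gives
\[
  2\psi\le2\ip gy-m\|y\|^2,\qquad \ip gy\ge m\|y\|^2 .
\]
At $x=x_i$ we have $x=y+g$ and $x-\alpha g=y-\rho g$. Therefore
\[
\begin{aligned}
  R\|x_i\|^2+\alpha^2\sigma^2-\E_i\|x_{i+1}\|^2
  &\ge(R-1+m\alpha^2A)\|y\|^2+2\alpha s\ip gy\\
  &\ge\frac\alpha{1-\mu}\bigl((1+\mu)s+\alpha A-(1-\mu)\bigr)\|y\|^2\ge0 .
\end{aligned}
\]
Iterate this, and use $2f(x_N)\le\|x_N\|^2$.
\end{proof}

\subsection{One-dimensional matching lower bounds}

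The quadratic and Huber functions below are those of \cite{dt,thg}. The Huber threshold is
retuned to account for the noise that the trajectory is allowed to generate.

\begin{lemma}[One-dimensional examples]
\label{lem:one-dim}
Let $\alpha$ be admissible, $n\ge0$, and $D\ge0$. There is an even, $1$-smooth,
$\mu$-strongly convex $\varphi:\mathbb R\to\mathbb R$ with $\varphi(0)=0$ whose noiseless
iterates from $x_0=D$ satisfy
\begin{equation}
  2\varphi(x_n)+\alpha^2\sum_{i=0}^{n-1}p_{n-1-i}
  \bigl(2A\varphi(x_i)+B\varphi'(x_i)^2\bigr)=p_nD^2 .
  \label{eq:one-dim}
\end{equation}
\end{lemma}

\begin{proof}
The case $D=0$ is trivial, and by scaling it suffices to treat one positive $D$.

If $\alpha\ge\bar\alpha$ or $n<n_\star$, then $p_j=R^j$ for $j\le n$. Take
$\varphi(x)=x^2/2$ and $D=1$. The left side of \eqref{eq:one-dim} is
$\rho^{2n}+(R-\rho^2)\sum_{i<n}R^{n-1-i}\rho^{2i}=R^n$.

Otherwise $S_n$ is a Huber state. Put $H=H_n$, $D=1+H$, and $\delta=1-mH>0$, and take
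\[
  \varphi(x)=\tfrac12x^2-\tfrac{1-\mu}2\max\{|x|-\delta,0\}^2 .
\]
On $x\ge\delta$ this is a quadratic of curvature $\mu$, and
$y=x-\varphi'(x)=(1-\mu)(x-\delta)$. Run the method on that quadratic, extended to
$\mathbb R$. Then
\[
  g_0=1,\quad y_0=H,\qquad g_{i+1}=ag_i,\quad y_{i+1}=y_i-dg_i .
\]
The inequalities $H_{j+1}\ge aH_j+d$ give $y_i/g_i\ge H_{n-i}\ge0$ by induction. So
$x_0,\ldots,x_n$ lie in $[\delta,\infty)$ and are the iterates for $\varphi$ itself. They
satisfy $2\varphi(x_i)-2\varphi(x_{i+1})=\alpha(1+a)g_i^2$. With $j=n-1-i$, the recursion
\eqref{eq:rec} now gives
\[
  2\Omega_{j+1}\varphi(x_i)-\tau_{j+1}g_i^2
  =2\Omega_j\varphi(x_{i+1})-\tau_jg_{i+1}^2
   +\alpha^2p_j\bigl(2A\varphi(x_i)+Bg_i^2\bigr).
\]
Summing, the left side of \eqref{eq:one-dim} equals
\[
  2\Omega_n\varphi(x_0)-\tau_n=\Omega_n(1+2H-mH^2)-\omega_n(1+H)=p_n(1+H)^2 .
\]
The last step uses $m\Omega_nH=\omega_n-p_nH$, which follows from $\Delta_n=0$.
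\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Corollary~\ref{cor:upper}, only an example is needed. On $\mathbb R^{N+1}$ take
$f(x)=\sum_{j=0}^N\varphi_j(x^{(j)})$, where $\varphi_j$ is given by
Lemma~\ref{lem:one-dim} for $n=N-j$ and $D=D_j$. Start at $x_0=(1,0,\ldots,0)$, with
$D_0=1$. At step $i$, let $\alpha e_i$ be $\pm D_{i+1}$ times the unit vector of coordinate
$i+1$, with an independent fair sign, where
\[
  D_{i+1}^2=\alpha^2\bigl(2Af(x_i)+B\|\nabla f(x_i)\|^2+\sigma^2\bigr).
\]
Coordinate $j$ is zero before time $j$, equals $\pm D_j$ at time $j$, and afterwards follows
noiseless descent on $\varphi_j$. Since the $\varphi_j$ are even, $D_{i+1}$ is deterministic
and depends only on $\varphi_0,\ldots,\varphi_i$ and $D_0,\ldots,D_i$. So the construction
is well defined, and \eqref{eq:noise} holds with equality. Summing \eqref{eq:one-dim} over
the coordinates gives
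\[
  2f(x_N)+\sum_{i=0}^{N-1}p_{N-1-i}\bigl(D_{i+1}^2-\alpha^2\sigma^2\bigr)
  =\sum_{j=0}^Np_{N-j}D_j^2 .
\]
The terms containing $D_1,\ldots,D_N$ cancel, and \eqref{eq:value} remains.
\end{proof}

\subsection{The minimax value and further consequences}

\begin{theorem}[Minimax constant-step value]
\label{thm:minimax}
If $A\le(1-\mu)(1+B)$, then for every $N\ge1$,
\[
  \inf_{\alpha\in\mathbb R}\W_N(\alpha)
  =\min_{0<\alpha\le\bar\alpha}
  \left\{\frac{p_N(\alpha)}2+\frac{\alpha^2\sigma^2}2\sum_{n=0}^{N-1}p_n(\alpha)\right\}.
\]
For $\mu=A=B=\sigma=0$ this is \eqref{eq:dt}.
\end{theorem}

\begin{proof}
Formula \eqref{eq:value} applies to every $\alpha>0$. As $\alpha\downarrow0$, it gives
$\W_N(\alpha)=\frac12-N\alpha+O(\alpha^2)$. For $\alpha\le0$, the noiseless quadratic
$x^2/2$ gives $\W_N(\alpha)\ge\frac12$, so these steps are not optimal. The function
$R=1-2\alpha+\alpha^2(1+A+B)$ increases for $\alpha\ge\bar\alpha$, and hence so does
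$\W_N$. The minimum over $(0,\bar\alpha]$ is attained: \eqref{eq:value} is continuous on
$(0,\bar\alpha)$, and it is lower semicontinuous at $\bar\alpha$ because $p_n\ge R^n$.

In the noiseless convex case, $p_N=\max\{(1-\alpha)^{2N},1/(1+2N\alpha)\}$. The second
entry decreases, and the first increases for $\alpha\ge1$. The minimum is at their crossing
$\alpha=1+\rho_N$.
\end{proof}

\begin{corollary}[Sharp asymptotics]
\label{cor:asymptotics}
\leavevmode
\begin{enumerate}
\item[(a)] If $\mu=\sigma=0$, $0<\alpha<\bar\alpha$, and $\alpha A\le1$, then for some
$C=C(\alpha,A,B)>0$,
\[
  \W_N(\alpha)\sim C\,N^{-2(1-\alpha A)/(2-\alpha A)}\qquad(N\to\infty).
\]
\item[(b)] If $\mu=\sigma=A=0$, then $\inf_\alpha\W_N(\alpha)\sim(1+B)/(8N)$ as
$N\to\infty$.
\item[(c)] If $\mu,\sigma>0$ and $A=B=0$, then
\[
  \lim_{N\to\infty}\W_N(\alpha)\sim\frac{\alpha\sigma^2}4\cdot\frac{\log(1/\mu)}{1-\mu}
  \qquad(\alpha\downarrow0).
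\]
\end{enumerate}
\end{corollary}

For comparison with (c), the standard bound on the noise floor is $\alpha\sigma^2/(2\mu)$
\cite[Theorem~4.6]{bcn}.

\begin{proof}
(a) If $n_\star$ were infinite, $\Omega_n$ would be bounded and $\tau_n=O(n)$. Then
$\eta_n$ would eventually exceed $R^n$, a contradiction. For $n\ge n_\star$, we have
$\pi_n=p_n/\Omega_n=1/(1+H_n)$ and
\[
  H_{n+1}=\frac{H_n+2\alpha-\alpha^2B\pi_n}{1+\alpha^2A\pi_n}.
\]
Since $H_n\ge n\alpha$ by \eqref{eq:signs}, we get
$H_{n+1}-H_n=\alpha(2-\alpha A)+O(1/n)$. Hence $H_n=\alpha(2-\alpha A)n+O(\log n)$ and
\[
  \frac{\Omega_{n+1}}{\Omega_n}
  =1+\frac{\alpha A}{(2-\alpha A)n}+O\Bigl(\frac{\log n}{n^2}\Bigr).
\]
The claim follows from $p_n=\Omega_n/(1+H_n)$.

(b) Here $\bar\alpha=2/(1+B)$, and $p_N\ge1/(1+2N\bar\alpha)$ on $(0,\bar\alpha]$. The
proof of (a) gives $p_N\sim1/(2N\alpha)$ for each fixed $\alpha<\bar\alpha$.

(c) For $\alpha\le1$ we have $s\le0$, so $p_n$ is the second entry of \eqref{eq:closed}.
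It decreases from $1$ to $0$, and its sum over $n\ge0$ differs by at most $1$ from
\[
  \int_0^\infty\frac{\mu\,dx}{a^{-2x}-1+\mu}
  =\frac\mu{2\log(1/a)}\cdot\frac{\log(1/\mu)}{1-\mu}.
\]
Finally, $\log(1/a)\sim\mu\alpha$.
\end{proof}

The certificate also covers nonconstant schedules. Call an admissible $\alpha<\bar\alpha$
\emph{short} if $n_\star=1$. For $\mu=A=B=0$ this means $\alpha\le3/2$, the range treated
in \cite{gs}.

\begin{corollary}[Schedules of short steps]
Let $\alpha_0,\ldots,\alpha_{N-1}$ be short, and run \eqref{eq:rec} with
$\alpha=\alpha_{N-1-n}$ in the step from $n$ to $n+1$. The worst-case value of this
schedule is
\[
  \frac{p_N}2+\frac{\sigma^2}2\sum_{n=0}^{N-1}\alpha_{N-1-n}^2\,p_n .
\]
\end{corollary}

\begin{proof}
A short step satisfies \eqref{eq:test} at $\pi=1$. By Lemma~\ref{lem:huber-step}, every
$S_n$ is then a Huber state and $H_{n+1}\ge J_n$. In particular $\gamma_n=p_n$ does not
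depend on the next step. For a short step, $c_0\ge0$ in Theorem~\ref{thm:positivity} reads
$a\ge\alpha B$, so \eqref{eq:I5} gives $c_n\ge0$ along the schedule. The proof of
Proposition~\ref{prop:rate} and the Huber construction use only these one-step facts, and
they apply with each step's own parameters.
\end{proof}

When $A>(1-\mu)(1+B)$, the steps $(1-\mu)/A<\alpha<1/(1+B)$ are not admissible, and we do
not determine $\W_N$ there. For $\mu=0$ these steps have no convergence guarantee. Indeed,
$\W_N$ is nondecreasing in $A$ and $\sigma$, and Corollary~\ref{cor:asymptotics}(a) with
$A=1/\alpha$ has exponent zero.

\appendix

\section{Algebraic identities for the states}
\label{app:states}

We prove Lemma~\ref{lem:identities}. Every state has $KH=\omega$ and $\tau=\omega(1+H)$.
Together with $w=\omega-\mu\tau$ and $md=1-a$, these give \eqref{eq:I1}. For
\eqref{eq:I2}, note that $\eta=\Omega v/(v+\tau)$ and
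\[
\begin{aligned}
  (1-\mu)H\Delta&=H(p+\mu\omega)-(1-\mu)\omega=pH-w,\\
  \omega(pH-w)&=p\tau-\omega v=p(v+\tau)-\Omega v .
\end{aligned}
\]
Next, $\gamma J=pJ-a(pH-w)=\beta$. Also
\[
  KJ=a\omega+d(p+m\Omega-\Delta)=\omega+\alpha p-d\Delta,\qquad (1-t)J=d .
\]
So $(K+(1-t)^2\Delta)J=\omega+\alpha p-td\Delta=\omega+\alpha\gamma$, which proves
\eqref{eq:I3}.

The recursion can be rewritten as
\[
  \tau'=\tau+\alpha(1+a)v-\alpha^2Bp,\qquad v'=a^2v+\alpha^2(A+\mu B)p .
\]
The first two formulas in \eqref{eq:I4} follow, using
$a^2-\rho^2-(1-\mu)\alpha^2B=d(a-s)$. For the third, \eqref{eq:I1} gives
$\omega(J-H)=\alpha w$, and hence
\[
  \tau'-\omega'-\lambda=\omega H+\alpha(1+a)v-(1-\rho^2)p
  =\omega H+\alpha w+\alpha\beta=(\omega+\alpha\gamma)J .
\]

Since $p,w\ge0$ and $p+w>0$, we have $\beta>0$ and $\gamma>0$. By \eqref{eq:I4} and
Lemma~\ref{lem:location}, the trial successor has $\tau'>\omega'>0$ and $w'>0$, so it is a
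state. It follows that $0<\eta'<v'\le\Omega'$. Raising $p'$ to $\eta'$ therefore also
gives a state.

Finally, $\gamma'J'=\beta'$ gives $\gamma'H'=w'+\frac da(p'-\gamma')$, while
\[
  w'+\lambda+\rho\beta=a(a+\rho)w+d(a-s+\rho)p=d(av-\alpha Bp).
\]
Adding these proves \eqref{eq:I5}.

\section{Coefficient matching for the one-step identity}
\label{app:matching}

We verify \eqref{eq:dual}. Put
\[
  Z=y-y^+=Y-Y^+,\qquad M=\|Y\|^2-\|Y^+\|^2,\qquad \tilde K=K+(1-t)^2\Delta .
\]
The definitions and the update give
\[
  \rho g-\xi=Z-g^+,\qquad b^+=b+\psi-\psi^++\tfrac m2M,\qquad 2\ip ZY=M+\|Z\|^2 .
\]
By \eqref{eq:I3} and $\alpha-\rho=1$,
\[
  P=2\Omega\psi+\rho^2p\|g\|^2+2(\omega+\gamma)b+\tilde K\|Y\|^2-2\rho\gamma\ip gY .
\]

\paragraph{Function-value terms.}
On the left side of \eqref{eq:dual} these are
\[
  2\Omega(\psi-\psi^+)+2(\omega+\gamma)(b-b^+)
  =2(p-\gamma)(\psi-\psi^+)-m(\omega+\gamma)M .
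\]

\paragraph{Gradient and noise terms.}
These are
\[
\begin{aligned}
  &p\|\rho g-\xi\|^2-p\|g^+\|^2-2\gamma\ip{\rho g-\xi}Y-2\gamma\ip{g^+}{Y^+}\\
  &\qquad=(p-\gamma)\bigl(\|Z\|^2-2\ip{g^+}Z\bigr)-\gamma M .
\end{aligned}
\]

\paragraph{The remaining square.}
We have $(1+m)(p-\gamma)=t\Delta$, and so $\gamma+m(\omega+\gamma)=K+(1-t)\Delta$. Add
$\tilde K\|Y\|^2-K\|Y^+\|^2$ to the last two displays and subtract $2(p-\gamma)Q$. The
result is
\[
  \Delta\bigl(t\|Y-Y^+\|^2+(1-t)\|Y^+\|^2-t(1-t)\|Y\|^2\bigr)=\Delta\|Y^+-tY\|^2 ,
\]
as required.

\end{document}
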